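\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{hyperref,amsthm,amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathcal S}

\begin{document}
\title{Unavoidable Small Singular Values of Markov Chain Laplacians on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ range over the stochastic matrices whose transitions follow the edges of a connected graph $G$. We ask how large the second smallest singular value of $I-T$ can be. The maximum is the least tolerance at which the clustering algorithm of Cole and Kirkland splits every chain on $G$. If $G$ is planar, or excludes any fixed minor, we show that the maximum is attained up to a constant factor by a chain that drains, without cycles, into one absorbing state. Its order can therefore be found by convex programming. On the square grid or torus with $n$ vertices the order is $(n\log n)^{-1/2}$, whereas on a torus with two layers it is $n^{-1/2}$.
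\end{abstract}

\noindent\textbf{AMS classification numbers}: 15A18, 15B51, 60J10, 05C83.

\tableofcontents

\section{Introduction and preliminaries}

Several methods for detecting clusters in a Markov chain are spectral. That of Cole and Kirkland \cite{CK} takes the transition matrix $T$ and computes $\sigma(T)$, the second smallest singular value of the Laplacian $I-T$. If $\sigma(T)$ is at most a tolerance $\tau$, the states are split according to the signs of a left singular vector. The results of \cite{CK}, and the recovery theorems of \cite{Cole}, relate small singular values to clustering for a given matrix $T$.

In applications such as road traffic, the possible transitions form a graph $G$ that is known before any probability has been measured. A split says something about the measured probabilities only if other probabilities could have avoided it. This suggests a question: \emph{which tolerances force a split, whatever the transition probabilities on $G$ may be?} Equivalently, what is the maximum $\sigma^*(G)$ of $\sigma(T)$ over all chains on $G$?

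There is a substantial literature on optimising a chain over a graph. For symmetric $T$, the number $\sigma(T)$ is the spectral gap, and maximising it is essentially the fastest mixing problem. That problem is a semidefinite program \cite{BDX}, and its value is governed by vertex expansion \cite{OZ}. Objectives based on passage times are treated in \cite{Kir,EGSS}. For doubly stochastic $T$, the number $\sigma(T)$ is the singular value gap of Chatterjee \cite{Cha}; see also \cite{EL}. Chatterjee shows that on the two-dimensional torus with $n$ vertices, the best translation invariant walk has a gap of order $n^{-2/3}$, against $n^{-1}$ for the simple random walk. These results do not determine $\sigma^*(G)$. The stationary distribution is now unconstrained, and $\sigma$ is not concave: the two rotations of an $n$-cycle have $\sigma$ of order $n^{-1}$, while their average has $\sigma$ of order $n^{-2}$.

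In this paper we determine $\sigma^*(G)$, up to a constant factor, for all graphs that exclude a fixed minor. No bound on the degrees is needed. The answer has two parts.
\begin{enumerate}[a)]
\item For any graph and any vertex $o$, we find exactly how small the norm of the fundamental matrix of a chain absorbed at $o$ can be. This gives a computable lower bound $\beta(G)$ for $\sigma^*(G)$.
\item If $G$ has no $K_h$ minor, then $\sigma^*(G)\le C_h\beta(G)$, where $C_h$ depends only on $h$.
\end{enumerate}
Part b) is the main result. Its proof shows that when $\sigma(T)$ is large, two short independent runs of the chain are likely to meet, and that this yields a good location for an absorbing state. For the torus we obtain the order $(n\log n)^{-1/2}$. The logarithm comes from the fact that paths on a surface cannot cross without meeting, and it disappears when a second layer is added.

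\subsection{Outline}

\begin{itemize}
\item Section~\ref{sec:defs} defines $\sigma^*$ and $\beta$ and states the main theorem.
\item Section~\ref{sec:absorb} solves the problem for absorbing chains, which gives the lower bound.
\item Sections~\ref{sec:meet} and~\ref{sec:upper} prove the upper bound. A graph-theoretic ingredient is proved in Appendix~\ref{app}.
\item Section~\ref{sec:examples} treats the grid and other examples, and Section~\ref{sec:open} lists open problems.
\end{itemize}

\subsection{Notation and definitions}

Throughout, $G$ is a connected undirected graph with vertex set $V$, and $n=|V|\ge2$.

\begin{itemize}
\item We write $x\sim y$ if $x$ and $y$ are equal or adjacent. $\St(G)$ is the set of stochastic matrices $T=[t_{xy}]$ with $t_{xy}=0$ unless $x\sim y$.
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma_{\min}$ is the smallest singular value. $T[S]$ is the principal submatrix on $S$. Inequalities and square roots of vectors are entrywise.
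\item $\1$ is the all-ones vector, and $\bar f=\frac1n\1^\top f$.
\item $L(G)$ is the graph Laplacian, so that $f^\top L(G)f$ is the sum of $(f_x-f_y)^2$ over the edges. Its second smallest eigenvalue is $a(G)$.
\item $\asymp$ denotes equality up to absolute constant factors.
\end{itemize}

Since $(I-T)\1=0$, the number $\sigma(T)$ is the best constant in the inequality
\begin{equation}\label{eq:poincare}
\|(I-T)f\|\ge\sigma(T)\,\|f-\bar f\1\|,\qquad f\in\R^V.
\end{equation}

\begin{defn}[Descent]
The \emph{descent} of $f\in\R^V$ is the nonnegative vector $\nabla f$ with entries $(\nabla f)_x=f_x-\min_{y\sim x}f_y$.
\end{defn}

\noindent Observe that $(I-T)f\le\nabla f$ for every $T\in\St(G)$.

\section{Main results}

\subsection{Two graph parameters}\label{sec:defs}

\begin{defn}[Forcing tolerance]
The \emph{forcing tolerance} of $G$ is $\sigma^*(G)=\max_{T\in\St(G)}\sigma(T)$.
\end{defn}

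By continuity, $\sigma^*(G)$ is also the supremum over the irreducible chains that use every edge of $G$ in both directions. Our second parameter makes no reference to Markov chains.

\begin{defn}[Drainage constant]
For $o\in V$ let
\[
\beta(G,o)=\min\left\{\frac{\|\nabla f\|}{\|f\|}: f\ge0,\ f\ne0,\ f_o=0\right\}.
\]
The \emph{drainage constant} of $G$ is $\beta(G)=\max_{o\in V}\beta(G,o)$.
\end{defn}

\begin{theorem}\label{thm:main}
For each $h$ there is a constant $C_h$, bounded by a polynomial in $h$, such that every connected graph $G$ with no $K_h$ minor satisfies
\[
\beta(G)\le\sigma^*(G)\le C_h\,\beta(G).
\]
For every connected graph, $\sigma(T)\ge\beta(G)$ holds for some $T\in\St(G)$ that has one absorbing state and never visits any other state twice.
\end{theorem}

\begin{remark}
By \eqref{eq:poincare}, $\sigma^*(G)$ is a maximum over $T$ of a minimum over $f$. Exchanging the two gives
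\begin{equation}\label{eq:easy}
\sigma^*(G)^2\le\lambda_\infty(G):=\min_{f\perp\1,\ \|f\|=1}\ \sum_x\max_{y\sim x}(f_x-f_y)^2\le2a(G).
\end{equation}
Here $\lambda_\infty$ is the parameter of Bobkov, Houdr\'e and Tetali \cite{BHT}. Examples~\ref{ex:grid} and~\ref{ex:hubs} show that it does not give the order of $\sigma^*$, even for planar graphs.
\end{remark}

\subsection{The best absorbing chain}\label{sec:absorb}

In this subsection we fix $o\in V$ and put $S=V\setminus\{o\}$. Vectors indexed by $S$ are extended by $0$ at $o$. For $g\ge0$, let $\dist_g(x)$ be the least sum of the entries of $g$ over the vertices of a path from $x$ to $o$. Then $\nabla\dist_g\le g$, and $f\le\dist_{\nabla f}$ whenever $f\ge0$ and $f_o=0$. Hence $\beta(G,o)^{-1}$ is the maximum of $\|\dist_g\|$ over unit vectors $g\ge0$, that is,
\begin{equation}\label{eq:program}
\beta(G,o)^{-2}=\max\left\{\|\dist_{\sqrt w}\|^2: w\in\R^S,\ w\ge0,\ \1^\top w=1\right\}.
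\end{equation}
Each $\dist_{\sqrt w}(x)^2$ is a minimum of sums of the concave functions $\sqrt{w_yw_z}$. Thus \eqref{eq:program} is a convex program, and its objective is evaluated by one shortest path computation.

The next result shows that a single chain is good for all weights $g$ at once.

\begin{theorem}\label{thm:minimax}
We have
\[
\max_{T\in\St(G)}\sigma_{\min}(I-T[S])=\beta(G,o).
\]
The maximum is attained by a matrix $T$ for which $o$ is absorbing and $T[S]$ is nilpotent.
\end{theorem}

\begin{proof}
Write $\beta=\beta(G,o)$. If $I-T[S]$ is invertible, its inverse $M$ is nonnegative. For $f\ge0$ with $f_o=0$, we have $(I-T[S])f\le\nabla f$ on $S$, and so $0\le f\le M\nabla f$. Hence $\sigma_{\min}(I-T[S])=\|M\|^{-1}\le\beta$.

For the converse, let $\mathcal K$ be the compact convex set of $S\times S$ matrices with entries $K_{xy}=\Pr(y\in P_x)$, where each $P_x$ is a random simple path from $x$ to $o$. Fix $\epsilon>0$. The continuous function
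\[
\|K\sqrt w\|^2+2\epsilon\1^\top\sqrt w
\]
is convex in $K\in\mathcal K$ and concave in the probability vector $w$. It therefore has a saddle point $(K,w)$. Put $g=\sqrt w$ and $f=\dist_g$.

Since $K$ is a minimiser, $Kg=f$, and each $P_x$ is almost surely a shortest path for $g$. Since $w$ is a maximiser and the square root has infinite slope at $0$, all entries of $g$ are positive. The Lagrange condition on the unit sphere now reads $K^\top f+\epsilon\1=\lambda g$. By \eqref{eq:program},
\[
\lambda=\|f\|^2+\epsilon\1^\top g\le\beta^{-2}+\epsilon\sqrt n .
\]

Let $q=K^\top f$, and note that $q\ge f\ge g>0$. Make $o$ absorbing, and for $y\in S$ set
\[
t_{yz}=\frac1{q_y}\sum_{x\in S}f_x\Pr(P_x\text{ steps from }y\text{ to }z).
\]
Then $T\in\St(G)$. If $y\in S$ and $t_{yz}>0$, then $f_y-f_z=g_y>0$. So $T[S]$ is nilpotent and $(I-T[S])f=g$. A path through $z\in S$ either starts at $z$ or steps into $z$, whence $q=f+T[S]^\top q$. For $M=(I-T[S])^{-1}$ we obtain
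\[
M^\top Mg=M^\top f=q\le\lambda g.
\]
As $M\ge0$ and $g>0$, the spectral radius $\|M\|^2$ of $M^\top M$ is at most $\lambda$. Finally let $\epsilon\to0$ along a sequence for which $T$ converges. A limit of nilpotent matrices is nilpotent, and the conclusion follows.
\end{proof}

For this $T$ and any $f\in\R^V$,
\[
\|(I-T)f\|=\|(I-T)(f-f_o\1)\|\ge\beta(G,o)\|f-f_o\1\|\ge\beta(G,o)\|f-\bar f\1\|.
\]
Choosing the best $o$ proves the lower bound and the last assertion of Theorem~\ref{thm:main}.

\begin{remark}
The duality between random paths and vertex weights used above is of the same kind as that in \cite{BLR}. It is also known in control theory that minimising the $\ell_2$ gain of a positive system is often a convex problem \cite{TL}.
\end{remark}

\subsection{Intersections of independent runs}\label{sec:meet}

We need two facts about intersections. The first is the only place where the excluded minor is used.

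\begin{proposition}\label{prop:cross}
Let $G$ have no $K_h$ minor. Let $R$ be a random nonempty connected set of vertices such that, for every $U\subseteq V$,
\begin{equation}\label{eq:tied}
\Pr(R\text{ meets both }U\text{ and }V\setminus U)\ge\Pr(R\subseteq U)\Pr(R\subseteq V\setminus U)-\tfrac1{20}.
\end{equation}
Then two independent copies of $R$ intersect with probability at least $p_h=ch^{-12}$, where $c>0$ is an absolute constant.
\end{proposition}

This is a consequence of the separator theorem for region intersection graphs stated by Lee \cite{Lee}, and we claim no novelty for it. Since part of \cite{Lee} has needed repair (see \cite{DRSW}), we give a direct proof in Appendix~\ref{app}.

The second fact turns a likely intersection into a single state from which the chain behaves, in a mean square sense, as it does from its initial distribution.

\begin{lemma}\label{lem:meet}
Let $P$ be a nonnegative square matrix whose row sums are less than $1$, and let $\nu$ be a positive probability vector. Put $N=(I-P)^{-1}$ and $m^\top=\nu^\top N$. Let $X$ and $Y$ be independent chains that start from $\nu$, move according to $P$, and stop with the remaining probability. Suppose that they visit a common state with probability at least $p>0$. Then for every vector $\theta\ge0$ there is a state $o$ such that
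\[
\sum_z\theta_z\left(\frac{N_{oz}}{m_z}\right)^2\le\frac{64}{p}\,\1^\top\theta .
\]
\end{lemma}

\begin{proof}
We start with an observation. If $B\ge0$ is square with positive diagonal, then there is a vector $\eta\ge0$ such that $B\eta\ge\1$, with equality on the support of $\eta$. Indeed, take a Brouwer fixed point of the map
\[
\eta_x\mapsto B_{xx}^{-1}\max\Big\{0,\,1-\sum_{z\ne x}B_{xz}\eta_z\Big\}
\]
on the box $\prod_x[0,B_{xx}^{-1}]$.

Let $H_{xz}=(N_{xz}/m_z)^2$. Apply the observation to $H$, obtaining $\eta$ with support $A$. Apply it again to $H[A]^\top$. This gives $\psi\ge0$, with support $A'\subseteq A$, such that $H^\top\psi\ge\1$ on $A$ with equality on $A'$. Then
\begin{equation}\label{eq:mass}
\1^\top\eta\le\psi^\top H\eta=\1^\top\psi .
\end{equation}

We claim that $H^\top\psi\le\1$ everywhere. For $z\notin A'$ and $y\in A'$, let $c_{yz}$ be the expected number of visits to $z$, starting from $y$, before returning to $A'$. Decomposing at the last visit to $A'$ gives
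\[
N_{xz}=\sum_{y\in A'}N_{xy}c_{yz}\quad(x\in A'),\qquad m_z\ge\sum_{y\in A'}m_yc_{yz}.
\]
So the vector $(N_{xz}/m_z)_{x\in A'}$ is a nonnegative combination of the vectors $(N_{xy}/m_y)_{x\in A'}$, $y\in A'$, with coefficients summing to at most $1$. The latter vectors have norm $1$ in $\ell_2(\psi)$. The claim follows from the triangle inequality.

Next we show that $p\le64\,\1^\top\eta$. Let $\ell_z$ and $\ell'_z$ count the visits of $X$ and $Y$ to $z$, and put $Z=\sum_z\eta_z\ell_z\ell'_z/m_z^2$. Since $\E[\ell_y\ell_z]\le m_yN_{yz}+m_zN_{zy}$,
\[
\E Z^2=\sum_{y,z}\eta_y\eta_z\left(\frac{\E[\ell_y\ell_z]}{m_ym_z}\right)^2\le2\sum_{y,z}\eta_y\eta_z(H_{yz}+H_{zy})=4\,\1^\top\eta .
\]
Let $Z_{ij}=\E[Z\mid X_0,\dots,X_i,Y_0,\dots,Y_j]$. If $X_i=Y_j=x$, then independence and the Markov property give $Z_{ij}\ge(H\eta)_x\ge1$. Now $Z_{ij}$ is a martingale in each index when the other chain is held fixed, so $\sup_jZ_{ij}$ is a submartingale in $i$. Two applications of Doob's $L^2$ inequality yield
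\[
p\le\E\sup_{i,j}Z_{ij}^2\le16\,\E Z^2\le64\,\1^\top\eta .
\]

By \eqref{eq:mass} we have $\1^\top\psi\ge p/64$, and by the claim $\psi^\top H\theta\le\1^\top\theta$. Hence some $o\in A'$ has $(H\theta)_o\le64\,\1^\top\theta/p$.
\end{proof}

\begin{remark}
Estimates of intersection probabilities by capacities are due to Fitzsimmons and Salisbury \cite{FS}; see \cite{LPS} for Markov chains. The double use of Doob's inequality is Cairoli's \cite{Cai}. The maximum principle for $H$ reflects Chen's theorem that the entrywise square of an inverse M-matrix is an inverse M-matrix \cite{Chen}.
\end{remark}

\subsection{Large singular value implies a good absorbing state}\label{sec:upper}

We now prove the upper bound in Theorem~\ref{thm:main}. Suppose that $G$ has no $K_h$ minor, and fix $T\in\St(G)$ with $\sigma=\sigma(T)>0$. Put
\[
L=I-T,\qquad \mu=\frac1n\1,\qquad s=\frac{10}{\sigma\sqrt n},\qquad b=\sqrt{128/p_h}.
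\]
The first lemma selects the state $o$. To do so it stops the chain with odds proportional to its own occupation measure.

\begin{lemma}\label{lem:hub}
There are a vertex $o$, a vector $u$ with $\|u\|=s$, and probability vectors $\nu$ and $\rho$, such that
\begin{enumerate}[a)]
\item $\mu=L^\top u+\nu$;
\item $\|\rho\|\le b/\sqrt n$, and $\rho^\top f\le b(s+1)\|\nabla f\|$ whenever $f_o=0$;
\item $s+\sqrt{\nu_o}\ge1/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find $u>0$ with
\begin{equation}\label{eq:u}
u_x+u_x^2/s^2=\mu_x+(T^\top u)_x,\qquad x\in V.
\end{equation}
Let $u^{(0)}=0$, and obtain $u^{(k+1)}>0$ by solving \eqref{eq:u} with $u^{(k)}$ on the right. The sequence increases. Summing over $x$ gives $\|u^{(k+1)}\|^2/s^2=1+\1^\top(u^{(k)}-u^{(k+1)})\le1$. So the sequence converges to a solution $u$, and $\|u\|=s$. Put $\nu_x=u_x^2/s^2$. Then $\nu$ is a probability vector and a) holds. Let
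\[
m=u+\nu=\mu+T^\top u .
\]

Consider the chain that starts from $\mu$ and, when at $x$, stops with probability $\nu_x/m_x$ and moves to $y$ with probability $u_xt_{xy}/m_x$. The set $R$ of states that it visits is connected. We check that $R$ satisfies \eqref{eq:tied}.

Given $U\subseteq V$, let $\chi$ be the indicator vector of $V\setminus U$, and let $\varphi_x$ be the probability of stopping outside $U$ when started at $x$. Then $m_x\varphi_x=\nu_x\chi_x+u_x(T\varphi)_x$, so
\[
|(L\varphi)_x|=\frac{\nu_x}{u_x}\,|\chi_x-\varphi_x|\le\frac{u_x}{s^2}.
\]
By \eqref{eq:poincare}, $\|\varphi-\bar\varphi\1\|\le1/(s\sigma)=\sqrt n/10$. Therefore
\begin{align*}
&\big|\Pr(\text{start}\in U,\ \text{stop}\notin U)-\Pr(\text{start}\in U)\Pr(\text{stop}\notin U)\big|\\
&\qquad=\frac1n\left|(\tfrac12\1-\chi)^\top(\varphi-\bar\varphi\1)\right|\le\frac1n\cdot\frac{\sqrt n}2\cdot\frac{\sqrt n}{10}=\frac1{20},
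\end{align*}
which implies \eqref{eq:tied}. By Proposition~\ref{prop:cross}, two independent runs visit a common state with probability at least $p_h$.

The run $x_0,\dots,x_k$ has probability
\[
\frac{\mu_{x_0}\nu_{x_k}\prod_{i<k}u_{x_i}t_{x_ix_{i+1}}}{\prod_{i\le k}m_{x_i}} .
\]
Read backwards, it is thus a run of the chain that starts from $\nu$, moves from $x$ to $y$ with probability $P_{xy}=u_yt_{yx}/m_x$, and stops with probability $\mu_x/m_x$. Since $m^\top P=u^\top=m^\top-\nu^\top$, we have $m^\top=\nu^\top N$ with $N=(I-P)^{-1}$. Lemma~\ref{lem:meet}, with $\theta=\mu+\nu$, gives a vertex $o$ such that
\begin{equation}\label{eq:o}
\sum_z(\mu_z+\nu_z)\left(\frac{N_{oz}}{m_z}\right)^2\le b^2 .
\end{equation}

Start the reversed chain at $o$, and let $\rho_z=N_{oz}\mu_z/m_z$ be the probability that it stops at $z$. By \eqref{eq:o}, $\|\rho\|^2\le b^2/n$. A step into $z$ increases $f$ by at most $(\nabla f)_z$. So if $f_o=0$, then $\rho^\top f\le\sum_zN_{oz}(\nabla f)_z$. Since
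\[
m_z=(s+\sqrt{\nu_z})\sqrt{\nu_z}\le(s+1)\sqrt{\nu_z},
\]
\eqref{eq:o} gives $\sum_zN_{oz}^2\le b^2(s+1)^2$, and b) follows from the Cauchy--Schwarz inequality. Finally $N_{oo}\ge1$, so \eqref{eq:o} gives $\sqrt{\nu_o}\le b\,m_o=b(s+\sqrt{\nu_o})\sqrt{\nu_o}$. This is c).
\end{proof}

The descent of $f$ bounds $Lf$ from one side only. The next lemma replaces $f$ by a nearby vector to which \eqref{eq:poincare} can be usefully applied.

\begin{lemma}\label{lem:obstacle}
Suppose that $0\le f\le\1$ and $f_o=0$, and let $\gamma=\|\nabla f\|$. Then there is a vector $F$ such that
\[
F_o=0,\qquad f\le F\le\1,\qquad F\le f+\gamma\1,\qquad \|LF\|\le\sqrt2\,\gamma .
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f$ and $f^*_x=\min\{1,\ \gamma+\min_{y\sim x}f_y\}$. Then $f\le f^*\le f+\gamma\1$. If $y\sim x$, then $\min_{z\sim y}f_z\le f_x=g_x+\min_{z\sim x}f_z$, and so $f^*_y\le f^*_x+g_x$. Hence $Lf^*\ge-g$. Recall also that $Lf\le g$.

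By Brouwer's theorem there is an $F$ with $F_o=0$ such that, for each $x\ne o$, the entry $F_x$ is the point of $[f_x,f_x^*]$ nearest to $(TF)_x$. In particular $f\le F\le f^*$. Let $x\ne o$. If $(LF)_x>0$, then $F_x=f_x$, and so $(LF)_x\le(Lf)_x\le g_x$. If $(LF)_x<0$, then $F_x=f^*_x$, and so $(LF)_x\ge(Lf^*)_x\ge-g_x$. Thus $|(LF)_x|\le g_x$. Finally, every $y\sim o$ has $0\le F_y\le f_y^*\le\gamma$, so $|(LF)_o|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $o,u,\nu,\rho$ from Lemma~\ref{lem:hub}. It remains to show that $\sigma\le C_h\beta(G,o)$. We first prove that
\begin{equation}\label{eq:weak}
\sigma\,|\{x:f_x=1\}|^{1/2}\le63b^2\|\nabla f\|\qquad\text{whenever }0\le f\le\1\text{ and }f_o=0 .
\end{equation}
Let $k=|\{x:f_x=1\}|$, which we may assume is positive. Take $\gamma$ and $F$ from Lemma~\ref{lem:obstacle}, and put $Q=\gamma/(\sigma\sqrt k)$. We must show that $1\le63b^2Q$. Note that $s\gamma\le10Q$, because $k\le n$. By \eqref{eq:poincare}, $\|F-\bar F\1\|\le\sqrt2\gamma/\sigma$. As $F$ has at least $k$ entries equal to $1$, we get
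\begin{equation}\label{eq:mean}
1-\bar F\le\sqrt2\,Q .
\end{equation}

Suppose first that $s\ge1/(2b)$. By Lemma~\ref{lem:hub} b), and since $b\ge1$,
\begin{align*}
\bar F\le\rho^\top F+\|\rho\|\,\|F-\bar F\1\|
&\le b(s+1)\gamma+\gamma+\tfrac{\sqrt2}{10}bs\gamma\\
&\le2b(s+1)\gamma\le6b^2s\gamma\le60b^2Q .
\end{align*}
Together with \eqref{eq:mean}, this gives $1\le63b^2Q$.

Suppose instead that $s<1/(2b)$. Then $\nu_o\ge1/(4b^2)$ by Lemma~\ref{lem:hub} c). By part a), and since $F_o=0$ and $F\le\1$,
\[
\bar F=u^\top LF+\nu^\top F\le\sqrt2\,s\gamma+1-\nu_o .
\]
Now \eqref{eq:mean} gives $\nu_o\le11\sqrt2\,Q$, so $1\le44\sqrt2\,b^2Q\le63b^2Q$. This proves \eqref{eq:weak}.

We finish with Maz'ya's truncation argument \cite{Maz}. Let $f\ge0$ with $f_o=0$. For $j\in\mathbb Z$, let $\phi_j(r)=\min\{\max\{r-2^j,0\},2^j\}$, and let $f^{(j)}$ have entries $\phi_j(f_x)$. Each $\phi_j$ is nondecreasing, so $(\nabla f^{(j)})_x=\phi_j(f_x)-\phi_j(\min_{y\sim x}f_y)$. Also $\sum_j\phi_j(r)=r$ for $r\ge0$. Hence the nonnegative vectors $\nabla f^{(j)}$ sum to $\nabla f$, and $\sum_j\|\nabla f^{(j)}\|^2\le\|\nabla f\|^2$. Applying \eqref{eq:weak} to each $2^{-j}f^{(j)}$, we find that
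\[
\sigma^2\|f\|^2\le16\sigma^2\sum_j4^j\,|\{x:f_x\ge2^{j+1}\}|\le16\,(63b^2)^2\|\nabla f\|^2 .
\]
Thus $\sigma\le252\,b^2\beta(G,o)$, and we may take $C_h=252\,b^2=O(h^{12})$.
\end{proof}

When the degrees are bounded, the answer can be read off from a symmetric matrix. Let $\lambda(G,o)$ be the smallest eigenvalue of $L(G)[V\setminus\{o\}]$, and let $\lambda(G)=\max_o\lambda(G,o)$.

\begin{corollary}\label{cor:degree}
If $G$ has maximum degree $\Delta$ and no $K_h$ minor, then
\[
\sqrt{\lambda(G)/\Delta}\le\sigma^*(G)\le C_h\sqrt{\lambda(G)} .
\]
\end{corollary}

\begin{proof}
Assigning each edge to an endpoint at which $f$ is largest shows that
\[
\|\nabla f\|^2\le f^\top L(G)f\le\Delta\|\nabla f\|^2.
\]
The eigenvalue $\lambda(G,o)$ has a nonnegative eigenvector. Hence, for any connected graph, $\beta(G,o)^2\le\lambda(G,o)\le\Delta\,\beta(G,o)^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

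\section{Examples}\label{sec:examples}

\begin{example}[Grid and torus]\label{ex:grid}
Let $G$ be the $k\times k$ grid or torus, with $k\ge3$ and $n=k^2$. Both embed in the surface of genus one, so neither has a $K_8$ minor.

Fix $o$, let $r_x$ be the graph distance from $o$ to $x$, and put $f_x=\log(1+r_x)$. There are $O(r+1)$ edges between the vertices at distances $r$ and $r+1$, so $f^\top L(G)f=O(\log n)$. All but $O(\sqrt n)$ vertices have $r_x\ge n^{1/4}$, so $\|f\|^2\asymp n\log^2n$. Hence $\lambda(G,o)=O(1/(n\log n))$.

In the other direction, $1/\lambda(G,o)$ is at most the trace of $L(G)[V\setminus\{o\}]^{-1}$. The diagonal entries of this matrix are effective resistances, and these are $O(\log n)$ in the grid \cite{CRRST}, hence also in the torus. Corollary~\ref{cor:degree} now yields
\[
\sigma^*(G)\asymp\frac1{\sqrt{n\log n}} .
\]
For the torus, this lies strictly between the order $n^{-2/3}$ attained in \cite{Cha} and the bound of order $n^{-1/2}$ in \eqref{eq:easy}.
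\end{example}

The next example shows that the excluded minor cannot be replaced by assumptions such as bounded degree and quadratic volume growth. It uses a lifted walk in the style of \cite{DHN,CLP}.

\begin{example}[Two layers]\label{ex:layers}
Let $G$ consist of two copies of the $k\times k$ torus with corresponding vertices joined, so that $n=2k^2$. The test function of Example~\ref{ex:grid} gives $\beta(G)=O((n\log n)^{-1/2})$.

Put $\epsilon=1/k$. Let $T$ change layer with probability $\epsilon$, and otherwise step right in the first layer and up in the second. The Fourier transform shows that $I-T$ is unitarily similar to the direct sum of the blocks
\[
\begin{bmatrix}\xi_1+\epsilon&-\epsilon\\-\epsilon&\xi_2+\epsilon\end{bmatrix},\qquad \xi_i=(1-\epsilon)(1-\zeta_i),\quad \zeta_1^k=\zeta_2^k=1 .
\]
The block with $\xi_1=\xi_2=0$ has singular values $0$ and $2\epsilon$. A nonzero $\xi_i$ has positive real part and modulus at least $2\epsilon$.

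In any other block we may suppose that $|\xi_1|\ge|\xi_2|$, so that its norm is at most $2|\xi_1|$. Its determinant is $\epsilon\xi_1$ if $\xi_2=0$, and $\xi_1\xi_2(1+\epsilon/\xi_1+\epsilon/\xi_2)$ otherwise. In both cases the modulus is at least $\epsilon|\xi_1|$, so both singular values are at least $\epsilon/2$. Hence $\sigma(T)\ge1/(2k)$. Since $a(G)=O(k^{-2})$, we conclude from \eqref{eq:easy} that
\[
\sigma^*(G)\asymp\frac1{\sqrt n}.
\]
\end{example}

With unbounded degrees, \eqref{eq:easy} can be much further from the truth.

\begin{example}[Three hubs]\label{ex:hubs}
Replace each edge of a triangle by $k$ paths of length two. The resulting graph $G$ is planar, with $n=3k+3$. The eigenvalues of $L(G)$ are among $0$, $2$, $2k+2$ and the roots of $(2k-z)(2-z)=k$, so $a(G)\ge1$. Every edge contains the midpoint of one of the paths, and the midpoints have degree two. Hence $\lambda_\infty(G)\ge a(G)/2\ge1/2$.

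On the other hand, given $o$, choose a side of the triangle whose $k$ paths avoid $o$, and let $f$ be the indicator vector of their union. Then $\|\nabla f\|^2=2$ and $\|f\|^2=k+2$. By Theorem~\ref{thm:main}, $\sigma^*(G)=O(n^{-1/2})$. So at any fixed positive tolerance and for large $k$, the algorithm of \cite{CK} splits every chain on $G$, although the algebraic connectivity of $G$ is at least $1$.
\end{example}

\section{Open problems}\label{sec:open}

\begin{itemize}
\item \textbf{General graphs.} For graphs of bounded degree, is $\sigma^*(G)$ always within a power of $\log n$ of $\sqrt{a(G)}$? By Example~\ref{ex:grid}, the exponent would have to be at least $1/2$.

\item \textbf{More singular values.} The same question can be asked of the $(k+1)$st smallest singular value of $I-T$. On a minor-free graph, is its maximum attained, up to a constant factor, by a chain with $k$ absorbing states?

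\item \textbf{Directed graphs.} Lemma~\ref{lem:obstacle} uses the symmetry of adjacency. What replaces $\beta(G)$ when some edges may be used in only one direction?

\item \textbf{The constant.} Our $C_h$ is very large. What is the supremum of $\sigma^*(G)/\beta(G)$ over planar graphs?
\end{itemize}

\appendix

\section{Random connected sets in a minor-free graph}\label{app}

Here we prove Proposition~\ref{prop:cross}. Like \cite{Lee}, we combine the chopping procedure of Klein, Plotkin and Rao \cite{KPR} with the sampling argument of \cite{BLR}. We carry out the chopping in $G$ itself.

Let $\pi$ be the law of $R$, and call the sets in its support \emph{regions}. A \emph{string} is a finite sequence of sets in which consecutive terms intersect, and its length is the number of terms. Put
\[
w=60h,\qquad r=2h(3w+2),\qquad \ell=2r+2.
\]

\begin{lemma}\label{lem:ball}
Every family $\mathcal A$ of regions with $\pi(\mathcal A)\ge59/60$ has a subfamily $\mathcal B$ with $\pi(\mathcal B)\ge1/(4h)$, such that any two members of $\mathcal B$ are the ends of a string of $\ell$ members of $\mathcal A$, repetitions being allowed.
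\end{lemma}

\begin{proof}
For $U\subseteq V$, a \emph{$U$-piece} is a connected subset of $U$ that is contained in a member of $\mathcal A$. For distinct $x,y\in U$, let $d_U(x,y)$ be the least length of a string of $U$-pieces whose first term contains $x$ and whose last contains $y$. With $d_U(x,x)=0$, this is a metric that may take the value $\infty$. Distances do not decrease when $U$ shrinks.

To \emph{chop} $U$, divide it into classes of points at finite distance, and choose a root $z$ in each class. Then cut the class into the annuli $\{x:a\le d_U(z,x)<a+w\}$, where $a$ runs over a uniformly random residue class modulo $w$. A member of $\mathcal A$ lying in $U$ has diameter at most $1$, so it is cut with probability at most $1/w$.

Chop $V$, then chop each part, and continue for $h$ rounds. For some outcome, the members of $\mathcal A$ that have been cut have measure at most $h/w=1/60$. Fix such an outcome. Then $R$ lies within a single final part with probability at least $29/30$.

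Some final part contains $R$ with probability greater than $1/3$. Otherwise we could group the parts into two sets $U$ and $V\setminus U$, each containing $R$ with probability at least $19/60$. This would contradict \eqref{eq:tied}, because $(19/60)^2-1/20>1/30$.

Call this part $U_h$, and let $V=U_0\supseteq U_1\supseteq\dots\supseteq U_h$ be the parts from which it arose. Write $d_i=d_{U_i}$, so that
\[
U_{i+1}=\{x\in U_i:a_i\le d_i(z_i,x)<a_i+w\},\qquad 0\le i<h,
\]
for certain roots $z_i$ and integers $a_i$.

We claim that $U_h$ does not contain points $v_1,\dots,v_h$ at pairwise $d_0$-distance greater than $r$. Suppose that it does. Then $a_i\ge2w+2$ for each $i$, as otherwise $U_{i+1}$ would have $d_0$-diameter less than $r$. The balls
\[
D_i=\{x\in U_i:d_i(z_i,x)\le a_i-2w-2\}\subseteq U_i\setminus U_{i+1},\qquad 0\le i<h,
\]
are therefore nonempty, connected and disjoint. Call $v\in U_i$ \emph{$i$-safe} if $d_i(v,D_j)>w$ for all $j$ with $i\le j<h$. Every point of $U_h$ is $h$-safe.

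From an $(i+1)$-safe point $v$ we construct a walk in $G$, in two stages.
\begin{enumerate}[i)]
\item Walk from $v$ towards $z_i$ through the successive terms of a shortest string of $U_i$-pieces, up to the first vertex $y\notin U_{i+1}$. Along the way $d_i(z_i,\cdot)$ never exceeds its initial value and changes by at most $1$ at each step. So $d_i(z_i,y)=a_i-1$, and at most $w$ pieces are used. The vertices before $y$ lie in $U_{i+1}$, within $d_{i+1}$-distance $w$ of $v$. Hence they avoid every $D_j$.
\item Take a shortest string of $U_i$-pieces from $y$ to $z_i$, and walk through it until the next step would enter $D_i$. This uses at most $2w+2$ pieces and stays in $U_i\setminus U_{i+1}$, so it too avoids every $D_j$. It passes through a vertex $v'$ with $d_i(z_i,v')=a_i-w-1$. This vertex is at $d_i$-distance greater than $w$ from both $D_i$ and $U_{i+1}$, so it is $i$-safe.
\end{enumerate}
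Start at $v_j$ and perform this construction for $i=h-1,\dots,0$, each time continuing from the new point $v'$. The union $B_j$ of these walks is connected, is disjoint from every $D_i$, and has a neighbour in every $D_i$. It lies within $d_0$-distance $h(3w+2)=r/2$ of $v_j$, so $B_1,\dots,B_h$ are disjoint. Thus $G$ has a $K_{h,h}$ minor, and hence a $K_h$ minor. This contradiction proves the claim.

It follows that $U_h$ is covered by fewer than $h$ balls of $d_0$-radius $r$. The members of $\mathcal A$ inside $U_h$ have measure greater than $1/3-1/60>1/4$. So, for one of these balls, the members of $\mathcal A$ that meet it form a family $\mathcal B$ with the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Give nonnegative weights to the strings of $\ell$ regions, with total weight as large as possible subject to the following constraints:
\begin{enumerate}[a)]
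\item the strings with first term $A$ and last term $A'$ have total weight at most $\pi(A)\pi(A')$;
\item the strings in which $A$ occurs have total weight at most $60\ell\,\pi(A)$.
\end{enumerate}
By a), the total weight is at most $1$. So the regions for which b) is tight have measure at most $1/60$. Let $\mathcal A$ consist of the other regions, and take $\mathcal B$ from Lemma~\ref{lem:ball}. By maximality, a) is tight for all $A,A'\in\mathcal B$.

Choose two independent regions from $\pi$ conditioned on $\mathcal B$, and then a string between them with probability proportional to its weight. A region $A$ occurs in this string with probability at most $60\ell\,\pi(A)/\pi(\mathcal B)^2\le960h^2\ell\,\pi(A)$. Let $p$ be the probability that two independent copies of $R$ intersect. Then the unions of two independent such strings intersect with probability at most $(960h^2\ell)^2p$.

Let $\Gamma$ be obtained from $K_h$ by replacing each edge with a path of three edges. Give the vertices of $\Gamma$ independent regions from $\pi$ conditioned on $\mathcal B$. Then, independently for each edge $e$, choose a string between the regions at its ends as above, and let $Z_e$ be its union. Each $Z_e$ is connected. The sets $Z_e$ and $Z_{e'}$ intersect if $e$ and $e'$ share a vertex, and are independent otherwise.

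There are fewer than $2h^4$ pairs of edges. So if $2h^4(960h^2\ell)^2p<1$, there is an outcome in which disjoint edges always receive disjoint sets. For each vertex $i$ of $K_h$, let $W_i$ be the union of the sets $Z_e$ over the edges of $\Gamma$ at $i$. The sets $W_i$ are connected and disjoint. The set given to the middle edge between $i$ and $j$ meets $W_i$ and $W_j$, and it avoids all other sets $W_k$ and the sets of all other middle edges. This gives a $K_h$ minor of $G$, a contradiction. Hence
\[
p\ge\frac{1}{2h^4(960h^2\ell)^2},
\]
and since $\ell=O(h^2)$, the proposition follows.
\end{proof}

\end{document}
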